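\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amsfonts}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\cs}{\boldsymbol c^\ast}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bp}{\boldsymbol p}
\newcommand{\bq}{\boldsymbol q}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bxi}{\boldsymbol \xi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Subspace Recovery\\ for Conditional Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A linear model that fails on a population as a whole may still be accurate on a
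small part of it. Juba and Liang approach the search for such a model through a
subspace recovery theorem: if the part has probability $\mu$, then one can
efficiently list $O(1/\mu)$ projection matrices, one of which is within Frobenius
distance $O(1/\mu)$ of the projection onto its subspace. We give an elementary,
self-contained proof of this theorem. In place of a sum-of-squares relaxation, we
use one greedy loop that builds a metric on the data, and then we average over
balls in that metric. The proof does not need hypercontractivity or
certifiability, and $O(d^4/\mu)$ samples suffice in dimension $d$.
\end{abstract}

\section{\uppercase{Introduction}}

A linear relationship among the variables in a data set sometimes holds only
within a subpopulation. To make predictions from it, we need both the linear model
and a rule saying when the model applies. Conditional linear regression is the
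task of finding the two together, where the rule is a formula in Disjunctive
Normal Form (DNF) over some Boolean attributes.

The task goes back to \citet{J17}. \citet{CJLLR20} solved it for dense predictors,
provided that the terms of the formula select data with nearly equal covariances.
To avoid this assumption, \citet{JL21} looked instead for the subspace in which
the selected data lies. Their main theorem (Theorem 3.2 there) concerns a
condition of probability $\mu$ under which the data has mean $0$, has a projection
matrix $\Pi_\ast$ as its covariance, and has degree-2 polynomials that are
certifiably $C$-hypercontractive with certifiably $C$-bounded variance, for a
constant $C$. It states that from $\Omega((d\log d/\mu)^{16})$ samples, a
polynomial time algorithm finds $O(1/\mu)$ projection matrices such that, with
probability $0.99$, one is within Frobenius distance $O(1/\mu)$ of $\Pi_\ast$.
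Their argument follows \citet{BK21} and analyzes a degree-12 sum-of-squares
relaxation of ten families of constraints.

\subsection{Our Contribution}

We prove this theorem using the triangle inequality and the inequalities of
Markov, Chebyshev, and Jensen. View the outer products of the data as points, so
that the inliers have expectation $\Pi_\ast$. Start with all distances equal to
zero. As long as the pairs of nearby points have a large Euclidean spread in some
direction, stretch the metric in that direction. A pair can only be pulled a
bounded distance before it stops being nearby, so the total stretching is bounded,
and many inliers stay together in one small ball. When the loop stops, that ball
has small spread in every direction, so its average is close to $\Pi_\ast$.

The only moment bound we use is on the variance of quadratic forms. In particular,
the theorem does not require certifiable hypercontractivity, whose necessity Juba
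and Liang left open. The sample size also drops to $O(d^4/\mu)$.

\subsection{Related Work}

Treating a covariance as the mean of outer products is standard in robust
statistics \citep{DKKLMS16,LRV16}. Here it turns the problem into
\emph{list-decodable mean estimation}, introduced by \citet{CSV17}. One could
finish by quoting an algorithm for that problem, but this would only move the
difficulty into the quoted result. Those algorithms use semidefinite programming
\citep{CSV17,CMY20,CSS26}, recursive splitting into overlapping subsets
\citep{DKK20}, or filtering in $\Theta(1/\mu)$ directions at once \citep{DKKLT21}.
The last of these, SIFT, was designed for simplicity, and its authors put its
analysis at about five pages. It maintains weights on the points, whitens a top
eigenspace, preserves a ``saturation'' invariant, and estimates the mean
separately inside and outside that eigenspace. Our proof needs none of these
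steps. On the other hand, SIFT attains error $O(1/\sqrt\mu)$, which is better than
the $O(1/\mu)$ that the theorem asks for and that we prove. \citet{DKLPP23} give a
recursive spectral algorithm for general covariances, with a larger polynomial
error in relative Frobenius norm.

The closest work to ours is the \emph{difference-of-pairs filter} of
\citet{DKKPP22}. They discard pairs of points at random until the remaining
differences have bounded moments, observe that a large clique containing many
inliers gives a good estimate, and look for one around a random vertex. Credit for
this plan belongs to them. Since their remaining pairs form an arbitrary graph,
they need a rounding stage, with a second graph defined by common neighbors, a
moment bound for that graph, and a densification procedure. Our new step is to
discard pairs by growing a single metric. Then balls are automatically cliques,
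and the rounding stage disappears. A deterministic bound on the trace of the
metric also replaces the probabilistic analysis of the filter.

Among the other ingredients, filtering along a direction of large variance is due
to \citet{DKKLMS16}. Positive semidefinite matrices of bounded trace are familiar
as dual solutions in robust mean estimation \citep{CDG19}.
Lemma~\ref{sampling} is a weak form of a sampling result of \citet{CSV17}, and we
prove it directly.

\section{\uppercase{Preliminaries}}

Let $\D$ be a distribution over pairs $(\bx,\by)$, where $\bx$ is a vector of
Boolean attributes and $\by\in\R^d$. As in \citet{JL21}, the response is included
among the coordinates of $\by$, so an exact linear model confines $\by$ to a
subspace. An unknown $k$-DNF $\cs$ selects the subpopulation, and $\D|\cs$ denotes
the distribution of $\by$ given $\cs(\bx)=1$.

We write $[N]=\{1,\dots,N\}$, and $\preceq$ for the positive semidefinite order.
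All projections are orthogonal. The vector $\vect(Q)\in\R^{d^2}$ lists the entries
of a $d\times d$ matrix $Q$, so $\|\vect(Q)\|_2=\|Q\|_F$. For $A\succeq0$, let
$\|\bu\|_A=(\bu^\top A\bu)^{1/2}=\|A^{1/2}\bu\|_2$. This satisfies the triangle
inequality, and we call the resulting distance a metric even though distinct
points may be at distance zero.

\begin{definition}[Sample with Outliers]
For $0<\mu\le1$, a \emph{$\mu$-sample with $n$ inliers} is formed by drawing $n$
points independently from $\D|\cs$ and adding arbitrary points, for a total of
$N\le n/\mu$. The added points and the order of the resulting list
$\by^{(1)},\dots,\by^{(N)}$ may depend on the inliers.
\end{definition}

This includes the case where every sample comes from $\D|\cs$, which is the
literal wording in \citet{JL21}. It also includes the case that conditional
regression needs, where the inliers are hidden among the rest of the data.

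\begin{definition}[Bounded Variance]\label{variance}
For $C>0$, a distribution on $\R^d$ has \emph{$C$-bounded variance} if
$\Var(\by^\top Q\by)\le C\|Q\|_F^2$ for every $d\times d$ matrix $Q$.
\end{definition}

The certifiable versions of this condition bound the variance \citep{BK21} or the
second moment \citep{JL21} of $\by^\top Q\by$ by $C\|\Pi_\ast Q\Pi_\ast\|_F^2$,
and also require a sum-of-squares proof of the bound. Each implies
Definition~\ref{variance}, since $\|\Pi_\ast Q\Pi_\ast\|_F\le\|Q\|_F$.

A second moment bound carries over to a sample once the longest vectors are
ignored.

\begin{lemma}[Second Moments Under Sampling]\label{sampling}
Let $\bxi_1,\dots,\bxi_n\in\R^D$ be i.i.d.\ with $\E\,\bxi_i\bxi_i^\top\preceq CI$.
With probability at least $1-20D^2/n$, there is a set $G\subseteq[n]$ with
$|G|\ge n/2$ and $\frac1{|G|}\sum_{i\in G}\bxi_i\bxi_i^\top\preceq4CI$.
\end{lemma}

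\begin{proof}
Let $G=\{i:\|\bxi_i\|_2^2\le4CD\}$. Since $\E\|\bxi_i\|_2^2\le CD$, each $i$
independently lies in $G$ with probability at least $3/4$. By Chebyshev's
inequality, $|G|\ge n/2$ except with probability $4/n$.

The matrix $S=\frac1n\sum_{i=1}^n\mathbf 1[i\in G]\,\bxi_i\bxi_i^\top$ has
$\E S\preceq CI$. It is an average of $n$ independent matrices of Frobenius norm
at most $4CD$, so $\E\|S-\E S\|_F^2\le16C^2D^2/n$. By Markov's inequality,
$\|S-\E S\|_F\le C$ except with probability $16D^2/n$. When both events hold,
$S\preceq2CI$ and hence $\frac n{|G|}S\preceq4CI$.
\end{proof}

\section{\uppercase{Results}}

\subsection{Preprocessing}

We replace each data point by its outer product. Let
\[
\bq_i=\vect\big(\by^{(i)}\by^{(i)\top}\big),\qquad \bp=\vect(\Pi_\ast),\qquad
\bar\bq(B)=\frac1{|B|}\sum_{i\in B}\bq_i\quad\text{for nonempty }B\subseteq[N].
\]
Suppose that $\D|\cs$ has $\E\,\by\by^\top=\Pi_\ast$ and $C$-bounded variance.
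Then an inlier has $\E\,\bq_i=\bp$. Since
$\langle\vect(Q),\bq_i\rangle=\by^{(i)\top}Q\by^{(i)}$, the variance bound says
exactly that
\begin{equation}\label{lifted}
\E\,(\bq_i-\bp)(\bq_i-\bp)^\top\preceq CI.
\end{equation}
We never use the terms of $\cs$. So they may overlap, and their covariances may
differ.

\subsection{Main algorithm: stretching a metric}

\begin{theorem}\label{main}
Let $\Pi_\ast$ be a projection matrix of any rank. Suppose that $\D|\cs$ has
$\E\,\by\by^\top=\Pi_\ast$ and $C$-bounded variance. Given a $\mu$-sample with
$n\ge4000d^4$ inliers, Algorithm~\ref{alg} runs in polynomial time and returns a
list of $\lceil24/\mu\rceil$ projection matrices. With probability at least
$0.99$, some $\hat\Pi$ in the list satisfies
\[
\|\hat\Pi-\Pi_\ast\|_F\le100\sqrt C/\mu.
\]
If instead the input is $N\ge8000d^4/\mu$ independent draws from $\D$, where
$\Pr[\cs(\bx)=1]\ge\mu$, then the same holds with $\mu/2$ in place of $\mu$ in the
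algorithm and its guarantee.
\end{theorem}

This implies Theorem 3.2 of \citet{JL21}. Indeed, mean $0$ and covariance
$\Pi_\ast$ give $\E\,\by\by^\top=\Pi_\ast$, their variance hypothesis implies
ours, and $\Omega((d\log d/\mu)^{16})$ samples are enough whether this counts the
inliers or all of the points. Like theirs, our algorithm is given $\mu$ and $C$.

\begin{algorithm}[ht]
\caption{}\label{alg}
\textbf{Input:} $\bq_1,\dots,\bq_N\in\R^{d^2}$, and the parameters $\mu$ and $C$.\\
\textbf{Output:} A list of $\lceil24/\mu\rceil$ projection matrices.\\
\textbf{Operation:}
\begin{enumerate}
\item Set $A=0\in\R^{d^2\times d^2}$. Call a pair $(i,j)\in[N]^2$ \emph{near} if
$\|\bq_i-\bq_j\|_A<4$ for the current $A$.
\item While there is a Euclidean unit vector $\bu$ with
\[
\sum_{(i,j)\text{ near}}\langle\bu,\bq_i-\bq_j\rangle^2>128\,CN^2,
\]
add $t\,\bu\bu^\top$ to $A$, for the least $t>0$ at which some near pair stops
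being near.
\item For $a\in[N]$, let $B_a=\{i\in[N]:\|\bq_i-\bq_a\|_A<2\}$.
\item Draw $\lceil24/\mu\rceil$ indices $a\in[N]$ uniformly and independently. For
each, output a projection matrix $\hat\Pi_a$ that minimizes
$\|\vect(\hat\Pi_a)-\bar\bq(B_a)\|_2$.
\end{enumerate}
\end{algorithm}

The analysis consists of two deterministic lemmas. The first holds for every
input.

\begin{lemma}[Bounded Total Stretch]\label{stretch}
The loop ends after at most $N^2$ rounds, with $\tr A\le1/(8C)$.
\end{lemma}

\begin{proof}
A round adds $t\langle\bu,\bq_i-\bq_j\rangle^2$ to each $\|\bq_i-\bq_j\|_A^2$. By
the loop condition, the inner product is nonzero for some near pair, so $t$ is
well defined. Distances never decrease and each round loses a near pair, so there
are at most $N^2$ rounds. Now consider
\[
\Phi=\sum_{i,j\in[N]}\min\big\{16,\ \|\bq_i-\bq_j\|_A^2\big\}.
\]
During a round no near pair passes distance $4$. So $\Phi$ grows by
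$t\sum_{\text{near}}\langle\bu,\bq_i-\bq_j\rangle^2>128\,CN^2t$, while $\tr A$
grows by $t$. Both start at $0$, and therefore
$128\,CN^2\tr A\le\Phi\le16N^2$.
\end{proof}

\begin{lemma}[Closeness of Ball Averages to $\Pi_\ast$]\label{balls}
Suppose that $G\subseteq[N]$ has $|G|\ge\mu N/2$ and
\begin{equation}\label{good}
\Sigma:=\frac1{|G|}\sum_{i\in G}(\bq_i-\bp)(\bq_i-\bp)^\top\preceq4CI.
\end{equation}
Then at least $\mu N/4$ indices $a$ satisfy
$\|\bar\bq(B_a)-\bp\|_2\le50\sqrt C/\mu$.
\end{lemma}

\begin{proof}
By \eqref{good} and Lemma~\ref{stretch}, the average of $\|\bq_i-\bp\|_A^2$ over
$G$ is $\tr(A\Sigma)\le4C\tr A\le1/2$. So by Markov's inequality, the set
\[
H=\{i\in G:\|\bq_i-\bp\|_A<1\}
\]
has $|H|\ge|G|/2\ge\mu N/4$. Fix any $a\in H$. By the triangle inequality,
$H\subseteq B_a$, and every pair in $B_a\times B_a$ is near. For every unit vector
$\bu$, Jensen's inequality and the stopping rule give
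\[
\langle\bu,\bar\bq(B_a)-\bar\bq(H)\rangle^2
\le\frac1{|B_a||H|}\sum_{i\in B_a}\sum_{j\in H}\langle\bu,\bq_i-\bq_j\rangle^2
\le\frac{128\,CN^2}{|H|^2}\le\frac{2048\,C}{\mu^2}.
\]
Likewise, Jensen's inequality and \eqref{good} give
\[
\langle\bu,\bar\bq(H)-\bp\rangle^2
\le\frac1{|H|}\sum_{i\in H}\langle\bu,\bq_i-\bp\rangle^2
\le\frac{|G|}{|H|}\cdot4C\le8C.
\]
Hence $\|\bar\bq(B_a)-\bp\|_2\le(\sqrt{2048}+\sqrt8)\sqrt C/\mu<50\sqrt C/\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{lifted}, we can apply Lemma~\ref{sampling} to the vectors $\bq_i-\bp$ of
the inliers, with $D=d^2$. Except with probability $20d^4/n\le0.005$, it supplies
the set $G$ required by Lemma~\ref{balls}. Step 4 then draws one of the indices
$a$ given by that lemma, except with probability
$(1-\mu/4)^{24/\mu}\le e^{-6}<0.003$. Since $\Pi_\ast$ is itself a projection,
$\vect(\hat\Pi_a)$ is at least as close to $\bar\bq(B_a)$ as $\bp$ is. Thus
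\[
\|\hat\Pi_a-\Pi_\ast\|_F\le2\|\bar\bq(B_a)-\bp\|_2\le100\sqrt C/\mu.
\]

If the input is drawn from $\D$, then by Chebyshev's inequality at least
$\mu N/2\ge4000d^4$ draws satisfy $\cs$, except with probability
$4/(\mu N)<0.001$. Conditioned on which draws these are, the input is a
$(\mu/2)$-sample. The three failure probabilities sum to less than $0.01$.

It remains to bound the running time. Each of the at most $N^2+1$ tests of the
loop condition is a top eigenvector computation for
$\sum_{\text{near}}(\bq_i-\bq_j)(\bq_i-\bq_j)^\top$. The step $t$ is the minimum of
$(16-\|\bq_i-\bq_j\|_A^2)/\langle\bu,\bq_i-\bq_j\rangle^2$ over the near pairs
with nonzero denominator. In Step 4, write $\bar\bq(B_a)=\vect(M)$ with $M$
symmetric. A projection $P$ has $\|P-M\|_F^2=\|M\|_F^2+\tr(P(I-2M))$, and its
diagonal entries in an eigenbasis of $M$ lie in $[0,1]$. So we may take
$\hat\Pi_a$ to project onto the eigenvectors of $M$ with eigenvalue above $1/2$.
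All of this takes time polynomial in $N$, $d$, and $1/\mu$.%
\footnote{For rational inputs the loop can be run exactly. Symmetric Gaussian
elimination finds a rational $\bu$ with
$\sum_{\text{near}}\langle\bu,\bq_i-\bq_j\rangle^2>128\,CN^2\|\bu\|_2^2$ whenever
one exists, and the update $t\,\bu\bu^\top$ does not depend on the scale of $\bu$.
This $\bu$ is computed from the input and the set of near pairs alone, so it has
polynomial bit length. Each round therefore adds polynomially many bits to a
common denominator of the entries of $A$, and these entries stay bounded by
Lemma~\ref{stretch}. In Step 4 an approximate minimizer suffices.}
\end{proof}

\subsection{Limits on the accuracy}

The argument in \citet{JL21} also displays an error bound that tends to $0$ as $N$
grows, and their introduction speaks of arbitrary accuracy. This is not part of
the statement of their theorem, and we do not claim it. In fact, for samples from
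$\D$ and lists of size $O(1/\mu)$, it cannot follow from the hypotheses of that
theorem.

To see this, let $j$ be uniform in $[d]$, and let $\bx=\be_j$ and
$\by=\pm\sqrt2\,\be_j$, where $\be_j$ is the $j$th standard basis vector and the
sign is uniform. For any $a\ne b$, the condition $x_a\vee x_b$ has probability
$\mu=2/d$. Under this condition, $\by$ has mean $0$ and covariance
$\Pi_{ab}=\be_a\be_a^\top+\be_b\be_b^\top$, and
\[
\by^\top Q\by-\E\,\by^\top Q\by=\pm(Q_{aa}-Q_{bb}),\qquad
\E(\by^\top Q\by)^2=2Q_{aa}^2+2Q_{bb}^2.
\]
So the centered quadratic forms are certifiably hypercontractive, and the variance
is certifiably bounded, both with $C=2$. The same distribution $\D$ thus has
$\binom d2$ valid targets $\Pi_{ab}$, at pairwise Frobenius distance at least
$\sqrt2$. An algorithm that achieves error below $1/\sqrt2$ with probability
$0.99$, whichever target is intended, must have expected list size at least
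$0.99\binom d2=\Omega(1/\mu^2)$. This holds however many samples it takes.

\section{\uppercase{Discussion and Future Directions}}

We have seen that the subspace recovery theorem of \citet{JL21} follows from a
variance bound alone, by a greedy spectral algorithm. Since we allow arbitrary
outliers, the same proof gives the $O(1/\mu)$ guarantee of \citet{BK21} for
list-decodable subspace recovery under their bounded variance assumption. The
later step of turning a subspace into a predictor and a $k$-DNF is separate from
the theorem, and we have not revisited it.

Two directions seem natural. First, we chose the shortest argument over the best
bounds. Our loop examines all pairs of points, and \citet{DKKLT21} show that a
better running time and error are possible. It would be interesting to match them
while keeping the analysis as short as Lemmas~\ref{stretch} and~\ref{balls}.
Second, our algorithm ignores the Boolean attributes. The example above shows that
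they do not in general yield vanishing error with a list of size $O(1/\mu)$, but
they may help if longer lists or further assumptions on the terms are allowed.

\end{document}
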